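# The Limits of Feature Preservation in Weak-to-Strong Generalization: Label Schedules Replace Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Awano and Suzuki (2026), weak-to-strong (W2S) training elicits a target feature from an $s$-dimensional subspace. It also preserves the other pre-trained features, provided their neurons receive gradients that are smaller by a factor $\chi\le 1/\mathrm{polylog}(d)$. We determine how far this localization condition can be relaxed. With a fixed transformation of the weak labels, it cannot be relaxed beyond $\chi\asymp1/\log s$: above this threshold, elicitation destroys even features that are almost orthogonal to the target subspace. With a transformation that changes in time, it can be dropped. For quartic activations we construct one periodic label schedule under which plain online SGD elicits the target from $\tilde O(s)$ samples, while every neuron that starts away from the target subspace stays within any prescribed distance of its initialization. The schedule uses no freezing, no regularizer, and no knowledge of the features or of $\chi$. For supervised fine-tuning on isotropic inputs, such a schedule exists if and only if $\chi\ne1$.

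## 1 Introduction

A strong model that is fine-tuned on the labels of a weak model can outperform its supervisor (Burns et al., 2023). Awano and Suzuki (2026), hereafter AS, explain this by feature learning in a two-layer network. The strong model draws inputs from a subspace $V$ that contains the target direction $\theta$, transforms the weak model's outputs, and runs online SGD. Its target neurons then find $\theta$, while its other neurons keep the features that the weak model lacks.

The second half of this explanation rests on a localization assumption. The gradient of a neuron of task $k$ is scaled by a gain $\chi_k$ relative to that of a target neuron. Proposition 2 of AS requires $\chi_k\le1/\mathrm{polylog}(d)$, and its bound on forgetting grows with the neuron's initial overlap with $V$. It does not cover two tasks of equal weight and equal width, for which $\chi_k=1$.

We ask whether the supervision can protect neurons that learn as fast as the target neurons do. There is reason to expect that it cannot. Every neuron sees the same input and the same scalar label. The label must amplify an overlap of $s^{-1/2}$ with $\theta$ to nearly $1$, while leaving an overlap of, say, $0.3$ unchanged. We show that this is impossible for a fixed label transformation and possible for a periodic one.

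**Contributions**

- **The threshold for a fixed transformation.** If $\chi_k\gg1/\log s$, every fixed transformation that elicits the target also erases a feature whose overlap with $V$ is $o(1)$ (Theorem 1). The order $1/\log s$ is sharp.
- **Preservation without localization.** A periodic schedule of three transformations and their negatives removes both the condition on $\chi_k$ and the overlap term (Theorem 2). It works for every polynomial link, whereas AS need an even link.
- **A separation from supervised fine-tuning (SFT).** With isotropic inputs, a schedule prevents forgetting if $\chi_k\ne1$, and no schedule does if $\chi_k=1$ (Theorem 3). At equal gains, the advantage of W2S therefore comes from its input distribution.

**Related work**

*Feature learning and forgetting.* Moniri and Hassani (2025) and Oh et al. (2025) gave the first feature-learning analyses of W2S, and Yao et al. (2026) study a single-index student with a warm start. The preservation results closest to ours are those of AS and of Boursier and Flammarion (2026). The latter learn a new ReLU feature while keeping orthogonal pre-trained ones. In both works the old neurons evolve on a slower time scale than the new ones, and this is the hypothesis we remove. Fixed label transformations are a standard way to lower the sample complexity of single-index learning (Chen and Meka, 2020; Damian et al., 2024).

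*Ensemble control.* The idea of steering many systems with one signal through Lie brackets comes from control theory (Li and Khaneja, 2006; Agrachev et al., 2016), and our schedule is an analogue of the narrowband pulses of magnetic resonance (Wimperis, 1994). Agrachev and Sarychev (2020) and Bayram et al. (2024) apply such ideas to neural ODEs, with the weights as controls. The former also note that one-dimensional flows preserve order, which underlies Theorem 3(i). Here the control is the label. The general controllability theorems do not apply, because the target neurons start next to a common zero of all the available fields. Our algebraic tool is a Wronskian identity that goes back to Razmyslov (1985).

## 2 Problem setting

**Notations.** $\mathrm{He}_i$ is the $i$-th probabilist's Hermite polynomial. Limits are taken as $d\to\infty$, and $\tilde O$ hides powers of $\log d$. *With high probability* means with failure probability smaller than every fixed power of $1/d$.

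### 2.1 Tasks and weak model

We use the model of AS. Task $k\in[K]$ has a weight $\pi_k$ and a unit feature $\theta_k$ in a subspace $V_k\subset\mathbb R^d$ of dimension $s=d^\alpha$. The target task is $\kappa$. We write $\theta=\theta_\kappa$ and $V=V_\kappa$, and we let $\Sigma,\Sigma^\perp$ be the projections onto $V,V^\perp$. The target link $\sigma^*$ is a fixed nonconstant polynomial.

Inputs are drawn from $\mu=\sum_k\lambda_k\mu_k$, where $\mu_\kappa=\mathcal N(0,\Sigma)$ and each other $\mu_k$ is $O(1)$-sub-Gaussian and supported on $V_k$. Let $r^w$ be the weak model divided by $\pi_\kappa$. The supervision error is
$$\mathcal E=\mathbb E_{x\sim\mu_\kappa}|r^w(x)-\sigma^*(\theta^\top x)|+(1-\lambda_\kappa).$$
AS work in the regime $\mathcal E\le s^{-1/2}/\mathrm{polylog}(d)$, and so do we.

### 2.2 Strong model

The strong model is $\sum_kN_k^{-1}\sum_{n\le N_k}a_{k,n}\sigma_{k,n}(w_{k,n}^\top x+b_{k,n})$, with unit vectors $w_{k,n}$. After the learning rate is rescaled as in AS, a neuron of task $k$ enters the training only through its *effective activation*
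$$f=\chi_k\,\pi_k^{-1}a_{k,n}\sigma_{k,n}(\cdot+b_{k,n}),\qquad \chi_k=\frac{N_\kappa\pi_k}{N_k\pi_\kappa}.$$
At step $t$ we draw $x^t\sim\mu$, set $y^t=\psi^t(r^w(x^t))$, and update every neuron by
$$w^{t+1}=\frac{w^t+\eta^tG^t}{\|w^t+\eta^tG^t\|},\qquad G^t=y^tf'(w^{t\top}x^t)\,(I-w^tw^{t\top})x^t.\tag{1}$$
A *schedule* is a deterministic sequence $(\psi^t,\eta^t)_{t<T}$ with $\eta^t\ge0$. Algorithm 1 of AS is (1) with one particular fixed $\psi$.

**Assumption 1 (Activations).** Fix $q\ge4$ and $\delta\in(0,1/4]$. There are $\mathrm{poly}(d)$ neurons. Each $f$ has degree at most $q$ and Hermite coefficients bounded by $1/\delta$. Writing
$$f=a\,\mathrm{He}_2-\tfrac b6\,\mathrm{He}_4+(\text{other Hermite terms}),\qquad\gamma=b/a,$$
we have $a\ne0$ and $\delta\le|\gamma|\le1-\delta$.

*Remark.* The random initialization proposed by AS gives $(a,b)=\chi_k(\pm1,\pm6\delta_4)$, with independent uniform signs and a parameter $0<\delta_4<1/6$. It satisfies Assumption 1 whenever the gains are bounded.

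We describe a neuron by
$$z=\theta^\top w,\qquad A=z^2,\qquad D=\|\Sigma^\perp w\|^2,\qquad B=1-A-D.$$
Thus $A,B,D$ are the squared norms of the *components* of $w$ in $\mathbb R\theta$, $V\cap\theta^\perp$ and $V^\perp$. The target neurons of AS have $D^0\le s^{-1/2}$ and $|z^0|=\tilde O(s^{-1/2})$, and a constant fraction of them have $a=1$ and $z^0\ge s^{-1/2}$.

## 3 W2S learning

### 3.1 Main results

**Theorem 1 (Forgetting under a fixed transformation).** Let Assumption 1 hold with $q=4$, let $\sigma^*$ be even, and let $\mathcal E=0$. Consider any schedule with $\psi^t=\psi$, $|\psi|\le1$ and $\sum_t(\eta^t)^2\le1/s$. Let $\chi\in(0,1]$, $\rho\in[s^{-1/10},1/2]$ and
$$\theta_k=\rho\,\theta+\rho\,e_1+\sqrt{1-2\rho^2}\,e_2,$$
where $e_1\in V\cap\theta^\perp$ and $e_2\in V^\perp$ are unit vectors. There is $c=c(\delta)\in(0,1/5]$ such that one of the following holds.

1. **No elicitation.** Each neuron with $|z^0|\le s^{-3/8}$ satisfies $\max_{t\le T}|z^t|\le s^{-1/4}$ with probability $1-o(1)$.
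2. **Forgetting.** For one of the four sign patterns $(a,b)=\chi(\pm1,\pm\frac14)$, each neuron with this pattern and $w^0=\theta_k$ satisfies
$$|\theta_k^\top w^T|\le2\rho+2\rho^{-1}s^{-c\chi}$$
with probability $1-o(1)$.

*Remark.* The transformation, the learning rates and $T$ may all depend on $d$. The condition on $\sum_t(\eta^t)^2$ says that the accumulated SGD noise has bounded norm. The schedule of AS satisfies it.

Suppose that $\chi\log s\to\infty$, and take $\rho=s^{-c\chi/2}$. The initial overlap is then $\|\Sigma\theta_k\|^2=2s^{-c\chi}=o(1)$, yet the alignment with $\theta_k$ falls from $1$ to $o(1)$ in a quarter of the neurons. In particular, the conclusion of Proposition 2 of AS fails once $\chi\gg\log\log d/\log d$. Conversely, one fixed transformation elicits the target while moving each neuron by only $O(\chi\log s)+o(1)$ (Appendix C.4). The threshold is therefore $\chi\asymp1/\log s$.

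The next theorem shows that this barrier disappears when $\psi$ may vary.

**Theorem 2 (Preservation without localization).** Fix $\sigma^*,q,\delta$ and $\varepsilon>0$. There are a constant $C$, bounded Lipschitz functions $\psi_0,\psi_1,\psi_2$, and a periodic schedule with a constant learning rate,
$$\psi^t\in\{\pm\psi_0,\pm\psi_1,\pm\psi_2\},\qquad T\le s\log^Cd,\qquad\textstyle\sum_t(\eta^t)^2=o(1/s),$$
with the following property. Let Assumption 1 hold and let $\mathcal E\le s^{-1/2}\log^{-C}d$. If $q\ge6$, suppose also that the even Hermite coefficients of degree above four are at most $\log^{-C}d$ in absolute value. Then, with high probability:

1. **Elicitation.** Every neuron with $a\ge\delta$, $z^0\ge s^{-1/2}$ and $D^0\le\log^{-C}d$ ends with $z^T\ge1-1/\log d$.
2. **Preservation.** Every neuron with $D^0\ge\delta$ satisfies $\|w^t-w^0\|\le\varepsilon$ for all $t\le T$.

*Remark.* The schedule depends only on $\sigma^*,q,\delta,\varepsilon$ and the dimensions. One schedule serves all gains in $(0,1/\delta]$, all sign patterns and all initial correlations with $\theta$. Since the first layer barely moves, each off-target reward component changes by $O(\varepsilon)$ in $L^2(\mathcal N(0,I_d))$. The condition $D^0\ge\delta$ cannot be dropped (Section 4).

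### 3.2 Proof sketch of Theorem 2

The Hermite coefficients of the label of degrees $0$, $2$ and $4$ can be set independently (Lemma 2). They drive each neuron along three vector fields $X_0,X_1,X_2$, of which $X_1$ elicits the target. By switching quickly among them, SGD can follow $\xi X_1+Y$ for a small $\xi$ and any fixed Lie polynomial $Y$ in these fields (Lemma 5).

We choose $Y$ to vanish on $V$, where the target neurons live, and to cut the rest of the $(A,D)$ triangle into small traps. A neuron cannot leave its trap, so errors do not accumulate during the time $\xi^{-1}\log s$ that elicitation takes.

The construction of $Y$ starts from the fact that all three brackets $[X_i,X_j]$ are parallel to one field $N$. Fields parallel to $N$ behave like fields on a line, where a combination of brackets acts as multiplication by a Wronskian. This gives the following.

**Lemma (Arbitrary sign patterns; informal, Lemma 3).** For every polynomial $Q(A,D)$, some Lie polynomial equals $Q\cdot[X_2,X_0]$ times a factor that is positive inside the triangle, for all admissible $(a,b)$ at once.

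An oscillating $Q$ confines $A$. One more bracket moves across the orbits of $N$ and confines $D$. These fields degenerate on the edge $B=0$, which needs a separate one-dimensional construction (Lemma 4).

## 4 SFT forgetting

In SFT, the update (1) is run with $x^t\sim\mathcal N(0,I_d)$ and $y^t=\psi^t(\sigma^*(\theta^\top x^t)+\zeta^t)$, where $\zeta^t$ is independent Gaussian noise of fixed, possibly zero, variance. AS prove forgetting for untransformed labels and point out that their result concerns only that algorithm. We determine when it extends to all schedules.

**Theorem 3 (SFT must forget exactly at equal gains).** Let Assumption 1 hold and fix $\varepsilon>0$.

(i) Consider any schedule with $T\le\mathrm{poly}(d)$ and, with high probability, $\max_t|\eta^ty^t|\le d^{-1/2}\log^{-q-3}d$. Let $w_\kappa,w_k$ be two neurons with the same $f$, with $w_k^0=\theta_k$ and $\rho:=\theta^\top\theta_k\ge|\theta^\top w^0_\kappa|$. Then
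$$\mathbb P\big(\theta_k^\top w_k^T\le\rho+\sqrt{2\varepsilon}\big)\ \ge\ \mathbb P\big(\theta^\top w_\kappa^T\ge1-\varepsilon\big)-o(1).$$

(ii) There is a periodic schedule with $T=\tilde O(d)$ under which the following holds with high probability. Every neuron with $a=1$ and $z^0\ge d^{-1/2}$ ends with $z^T\ge1-1/\log d$. Every neuron with $\big||a|-1\big|\ge\delta$ satisfies $\|w^t-w^0\|\le\varepsilon$ for all $t\le T$.

*Proof idea.* With isotropic inputs, the angle between a neuron and $\theta$ is a Markov chain. We couple two such chains so that they keep their order, except at steps that randomize the direction of $w_k$ orthogonal to $\theta$. Hence either $w_k$ ends at least as close to $\theta$ as $w_\kappa$ does, or it has lost that direction for good. Part (ii) uses a trapping field with a factor $(a^2-1)^2$.

**W2S versus SFT.** Take two tasks of equal weight and width, with $\theta_k^\top\theta=0.3$ and $\|\Sigma^\perp\theta_k\|^2\ge\delta$. Under W2S, Theorem 2 elicits $\theta$ and keeps the alignment with $\theta_k$ arbitrarily close to $1$. Under SFT, any schedule that elicits a target neuron leaves the task-$k$ neurons with the same activation at alignment at most $0.3+o(1)$. Sampling from $V$ makes a neuron's response depend on $D$, and this lets a common label distinguish neurons that are otherwise identical.

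The proof of (i) applies equally to ideal W2S supervision and neurons inside $V$, with $s$ in place of $d$. So Theorem 2 cannot be extended to off-target neurons with $D^0=0$.

## 5 Discussion

**Limitations.** Theorem 2 needs the even part of the activation to be essentially quartic. Four is the smallest degree allowed by AS. The accuracy $\varepsilon$ is a fixed constant, and we do not estimate how $C$ depends on it. When both $\chi_k$ and the overlap are very small, the bound of AS is therefore finer than ours. The schedule shows what supervision alone can achieve and is not a practical substitute for freezing. The lower bounds concern the update (1) under the stated step-size conditions. As in AS, only the first layer is trained.

**Future work.** For general activations of higher degree the brackets are no longer parallel, and a two-dimensional replacement for the Wronskian identity would be needed. It is also open whether the cost can be made polynomial in $1/\varepsilon$.

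## A Notations and gradient decomposition

Constants $c,C$ depend neither on $d$ nor on the neuron. Vector fields act on functions as derivations, and $[X,Y]=XY-YX$. On the unit sphere, define
$$E_A=\tfrac12(\theta\theta^\top w-Aw),\qquad E_D=\tfrac12(\Sigma^\perp w-Dw).$$
Their flows rescale one component of $w$ and renormalize, so they commute. Moreover,
$$E_A(A,B,D)=\big(A(1-A),-AB,-AD\big),\qquad E_D(A,B,D)=\big(-AD,-BD,D(1-D)\big).\tag{2}$$

Let $\mathcal P=\mathbb R[a,b,A,D]$ and $\mathcal L=\mathcal PE_A+\mathcal PE_D$. A field in $\mathcal L$ only rescales the three components of $w$. By (2),
$$[A^iD^j\mathcal L,\ A^{i'}D^{j'}\mathcal L]\subset A^{i+i'}D^{j+j'}\mathcal L.\tag{3}$$
Put $P=a+bD$ and
$$X_0=PE_D,\qquad X_1=PE_A+bAE_D,\qquad X_2=bAE_A.$$
Let $\mathfrak g\subset\mathcal L$ be the real Lie algebra that they generate. Here $a,b$ are indeterminates, so an element of $\mathfrak g$ is given by the same Lie polynomial for every neuron. The algebra $\mathfrak g$ is graded by degree in $(a,b)$, and *homogeneous* refers to this grading.

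**Lemma 1 (Mean update).** Let $x\sim\mathcal N(0,\Sigma)$, and let $y$ be a bounded function of $\theta^\top x$ and of independent noise. Put $m_i=\mathbb E[y\,\mathrm{He}_i(\theta^\top x)]$, and suppose that $m_i=0$ for odd $i\le q$. If $f$ has no even Hermite terms of degree above four, then
$$\mathbb E[G]=-4m_0X_0+4m_2X_1-\tfrac43m_4X_2.$$
A term $\mathrm{He}_j$ with $j>4$ even adds a field in $\mathcal L$, which vanishes on $\{D=0\}$ if $m_j=0$.

*Proof.* Given $\theta^\top x=u$, the mean of $e^{\lambda w^\top x-\lambda^2/2}$ is $e^{\lambda zu-\lambda^2z^2/2}e^{-\lambda^2D/2}$. Comparing powers of $\lambda$ gives
$$\mathbb E[y\,\mathrm{He}_j(w^\top x)]=\sum_{l\le j/2}\frac{j!}{l!\,(j-2l)!}\Big(-\frac D2\Big)^lm_{j-2l}\,z^{j-2l}.$$
This is zero for odd $j$ and a polynomial in $(A,D)$ for even $j$. The terms of degrees two and four in $f$ contribute
$$F=-m_0(aD+\tfrac12bD^2)+m_2AP-\tfrac16m_4bA^2.$$
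Finally, $\mathbb E[G]$ is the spherical gradient of $\mathbb E[yf(w^\top x)]$, and the spherical gradient of a polynomial $F(A,D)$ is $4(F_AE_A+F_DE_D)$. ∎

**Lemma 2 (Available transformations).** Let $u\sim\mathcal N(0,1)$, and let $\zeta$ be independent Gaussian noise, possibly zero. Every vector $(m_0,\dots,m_q)$ with zero odd entries equals $\big(\mathbb E[\psi(\sigma^*(u)+\zeta)\mathrm{He}_i(u)]\big)_{i\le q}$ for some bounded Lipschitz $\psi$.

*Proof.* The attainable vectors form a subspace. By duality, it suffices to show that a polynomial $R$ with $\mathbb E[R(u)\psi(\sigma^*(u)+\zeta)]=0$ for all $\psi$ is odd.

Let $\varphi$ be the Gaussian density. Taking sines and cosines for $\psi$ shows that the image of the measure $R\varphi\,du$ under $\sigma^*$ has zero Fourier transform. Hence $\int_{\{\sigma^*\le y\}}R\varphi=0$ for all $y$. In particular $\int R\varphi=0$, so $R\varphi=(\tilde R\varphi)'$ for a polynomial $\tilde R$. We may assume that $\tilde R\ne0$.

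If $\deg\sigma^*$ is odd, then $\{\sigma^*\le y\}$ is a half-line for large $y$. Then $\tilde R$ has infinitely many zeros, which is impossible.

If $\deg\sigma^*$ is even, then for large $u$ there is a unique $\bar u<0$ with $\sigma^*(\bar u)=\sigma^*(u)$. It is an algebraic function of $u$ with $\bar u/u\to-1$. Integrating over $[\bar u,u]$ gives
$$\tilde R(\bar u)/\tilde R(u)=e^{(\bar u^2-u^2)/2}.$$
The exponential of a nonconstant algebraic function is not algebraic, so $\bar u^2-u^2$ is constant. The left side tends to $\pm1$, so the constant is zero. Thus $\bar u=-u$, $\tilde R$ is even, and $R$ is odd. ∎

We fix $\psi_0,\psi_1,\psi_2$ whose only nonzero coefficients up to degree $q$ are $m_0=-\frac14$, $m_2=\frac14$ and $m_4=-\frac34$, respectively. By Lemma 1, the transformation $\pm\psi_j$ produces the field $\pm X_j$.

## B Full proof of Theorem 1: a fixed transformation

Since $\sigma^*$ is even, all odd $m_i$ vanish. By Lemma 1, $\mathbb E[G]=X:=c_0X_0+c_1X_1+c_2X_2$, where the $c_j$ do not depend on the neuron. Thus $X=p_AE_A+p_DE_D$ with
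$$p_A=c_1P+c_2bA,\qquad p_D=c_0P+c_1bA.$$
Put $\Lambda=|c_0|+|c_1|+|c_2|s^{-1/2}$ and $H=\sum_t\eta^t$. We will use the bounds $\mathbb E\|G\|^2\le Cs$ and $\mathbb E(e^\top G)^2\le C$ for unit vectors $e$.

### B.1 Short training does not elicit

While $A\le s^{-1/2}$, (2) gives $XA\le C_0\Lambda A$ for a constant $C_0\ge1$. Since $A^{t+1}\le(z^t+\eta^t\theta^\top G^t)^2$, we get
$$\mathbb E[A^{t+1}\mid w^t]\le(1+C_0\Lambda\eta^t)A^t+C(\eta^t)^2.$$
Stop the process when $A^t$ first exceeds $s^{-1/2}$. Its mean at time $T$ is then at most $e^{C_0\Lambda H}(s^{-3/4}+C/s)$. If $C_0\Lambda H\le\frac18\log s$, Markov's inequality bounds the probability of stopping by $O(s^{-1/8})$. This is the first alternative.

### B.2 Long training forgets

Now let $C_0\Lambda H>\frac18\log s$. Replacing $(\psi,f)$ by $(-\psi,-f)$ if necessary, assume that $c_1\ge0$. By (2),
$$X\log A=Bp_A+D(p_A-p_D),\qquad X\log(A/D)=p_A-p_D,$$
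$$X\log B=-Ap_A-Dp_D,\qquad X\log(B/D)=-p_D.$$
For all four sign patterns, $P$ has the sign of $a$, and $\frac34\chi\le|P|\le\frac54\chi$. We choose the pattern in three cases.

1. Suppose that $|c_2|s^{-1/2}\ge\Lambda/2$. Take $a>0$ and $c_2b\ge0$, so that $p_A\ge0$. If $A\ge s^{-1/4}$ and $s$ is large, then $p_A-p_D\ge\chi(|c_2|A/4-2\Lambda)\ge\chi\Lambda$.
2. Suppose that $|c_0|+c_1>\Lambda/2$ and $c_0\le c_1/2$. Take the same pattern. Then $p_A\ge0$ and $p_A-p_D\ge\frac34\chi(c_1-c_0)-\frac14\chi c_1\ge\frac14\chi(c_1-c_0)\ge\chi\Lambda/24$.
3. Suppose that $|c_0|+c_1>\Lambda/2$ and $c_0>c_1/2$. Take $a<0$ and $c_2b\le0$. Then $p_A\le0$ and $-p_D\ge\frac34\chi c_0-\frac14\chi c_1\ge\frac14\chi c_0\ge\chi\Lambda/24$.

Let $e=\theta$ in the first two cases and $e=e_1$ in the third. Put $u=e^\top w$ and $v=e_2^\top w$. Because $X$ rescales components, in every case
$$X\log u\ge0,\qquad X\log(u/v)\ge\chi\Lambda/48\qquad\text{when }u\ge s^{-1/8},\ v>0.\tag{4}$$

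Stop the process when $u^t<s^{-1/8}$ or $v^t\le0$. Before then,
$$u^{t+1}=u^t(1+U^t)e^{-n^t},\qquad v^{t+1}=v^t(1+\bar U^t)e^{-n^t},$$
where
$$U^t=\eta^te^\top G^t/u^t,\qquad \bar U^t=-\eta^ty^tf'(w^{t\top}x^t)\,w^{t\top}x^t,\qquad n^t=\tfrac12\log\big(1+\|\eta^tG^t\|^2\big).$$
The formula for $\bar U^t$ uses $e_2^\top x^t=0$.

We have $\mathbb E\sum_t[(U^t)^2+(\bar U^t)^2]\le Cs^{-3/4}$ and $\mathbb E\sum_tn^t\le C$. By the Markov and Doob inequalities, with probability $1-o(1)$ the sum of squares is $o(1)$, the martingale parts of $\sum U^t$ and $\sum\bar U^t$ are uniformly $o(1)$, and $\sum n^t\le\sqrt{\log s}$. On this event, (4) gives
$$\log u^t\ge\log\rho-\sqrt{\log s}-o(1)>-\tfrac18\log s,$$
so the process never stops. It also gives $\log(u^T/v^T)\ge\log\rho+\chi\Lambda H/48-o(1)$. Hence $v^T\le2\rho^{-1}s^{-c\chi}$ with $c=1/(384C_0)$. Since $|\theta_k^\top w^T|\le\sqrt2\rho+v^T$, the second alternative follows. ∎

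## C Full proof of Theorem 2: a periodic schedule

### C.1 The Lie algebra

Let $N=PE_A-bAE_D$. Using (2), together with $E_AP=-bAD$ and $E_DP=bD(1-D)$, we compute
$$[X_2,X_0]=bAD\,N,\qquad[X_1,X_2]=bA(1-A)\,N,\qquad[X_0,X_1]=bD(1-D)\,N.$$
Subtracting the first bracket from the other two shows that $\mathfrak g$ contains
$$W:=bAD\,N,\qquad bAB\,N,\qquad bBD\,N.\tag{5}$$
With $\bar a=a+b=(1+\gamma)a$, we also have
$$NA=A(aB+\bar aD),\qquad NB=-aAB,\qquad ND=-\bar aAD.\tag{6}$$
Define $J=\log D-(1+\gamma)\log B$. Then
$$NJ=0,\qquad E_AJ=\gamma A,\qquad E_DJ=1+\gamma D,\qquad X_1J=2\gamma AP,\qquad X_2J=a\gamma^2A^2.\tag{7}$$
Call $(a,b)$ *admissible* if $0<|a|\le1/\delta$ and $\delta\le|\gamma|\le1-\delta$.

**Lemma 3.** There is a homogeneous $g\in\mathcal P$ of even degree such that:

- $g>0$ whenever $(a,b)$ is admissible and $A,B,D>0$;
- $g^nQ(A,D)\,W\in\mathfrak g$ for every polynomial $Q$ of degree at most $n$.

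*Proof.* Apply Lemma 6 to the Lie algebra $\mathfrak g\cap\mathcal PN$. By (5), the Wronskian $\omega=\mathrm{Wr}_N(bBD,bAD,bAB)$ is a multiplier, and so is each $\omega_j=W^j\omega$.

Applying the three fields in (5) to $\omega_j$ shows that $bN\omega_j$ times any of $AD$, $AB$, $BD$ is a multiplier. The pairwise products of these three multipliers are $g_jA$, $g_jB$ and $g_jD$, where
$$g_j=ABD\,(bN\omega_j)^2.$$
Their sum $g_j$ is a multiplier as well.

We claim that $\omega_1,\omega_2,\dots$ have no common zero with $(a,b)$ admissible and $A,B,D>0$. Suppose that $(B_0,D_0)$ is one. Consider the arc
$$(B,D)=(B_0r,\ D_0r^{1+\gamma}),\qquad0<r<r_*,$$
where $r_*$ is the value at which $A=0$. By (6), $N=-aAr\,\partial_r$ on the arc. So all derivatives of $\omega$ along the arc vanish at $r=1$, and $\omega$ is constant by analyticity. It is divisible by $BD$, so letting $r\to0$ shows that the constant is zero.

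Analytic functions with zero Wronskian are linearly dependent. Hence $1/A,1/B,1/D$ are dependent on the arc. But only $1/A$ is unbounded as $r\to r_*$, and $B/D$ is nonconstant because $\gamma\ne0$. This contradiction proves the claim.

By Hilbert's basis theorem, finitely many $\omega_1,\dots,\omega_{j_0+1}$ already have no such common zero. Since $\omega_{j+1}=AD\cdot bN\omega_j$, at each such point one of $g_0,\dots,g_{j_0}$ is positive. Set $g=\sum_{j\le j_0}g_j^{e_j}$, with integers $e_j\ge1$ that make the degrees equal. Then $g$, $gA$ and $gD$ are multipliers, and hence so is $g^nA^iD^l=(gA)^i(gD)^lg^{n-i-l}$ for $i+l\le n$. ∎

### C.2 The trapping field

Put $\ell=\min(\delta/10,\varepsilon^2/400)$ and $\ell_1=\ell^2/200$. Choose polynomials $Q_1$ and $Q_2$ that are within $\frac14$ of $\cos(4\pi(x-\frac12)/\ell_1)$ and $\cos(4\pi x/\ell)$, respectively, on $[0,1]$. By symmetrizing about $\frac12$, take $Q_1$ to be a polynomial in $x(1-x)$.

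Every interval of length $\ell$ in $[0,1]$ then contains an interval of length $\ell/6$ on which $Q_2\ge\frac14$, and another on which $Q_2\le-\frac14$. We call these intervals *bands*. The same holds for $Q_1$, with $\ell_1$ in place of $\ell$. Define the compact regions
$$\mathcal R_1=\{A\ge\ell_1,\ D\ge\tfrac\delta2,\ |Q_1(A)|\ge\tfrac14\},\qquad\mathcal R_2=\{B\ge\ell,\ D\ge\tfrac\delta2,\ |Q_2(D)|\ge\tfrac14\}.$$

**Lemma 4.** There are $Y\in\mathfrak g\cap D\mathcal L$, $c>0$ and $M\ge2$ such that, for all admissible $(a,b)$,
$$\operatorname{sgn}(\gamma Q_1)\,YA\ge c|a|^M\ \text{ on }\mathcal R_1,\qquad\operatorname{sgn}(a\gamma Q_2)\,YJ\ge c(|a|A)^M\ \text{ on }\mathcal R_2.\tag{8}$$

*Proof.* Let $n=\max(\deg Q_1,\deg Q_2)$. We combine three homogeneous fields $Y_i\in\mathfrak g\cap D\mathcal L$, whose degrees we denote by $M_i$.

*Confining $A$ in the interior.* Let $Y_1=g^nQ_1(A)W$. By (6), $WA=a^2\gamma A^2D\,(B+(1+\gamma)D)$. Therefore
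$$\operatorname{sgn}(\gamma Q_1)\,Y_1A\ge ca^2g^n\quad\text{on }\mathcal R_1.$$
Also $Y_1J=0$ by (7).

*Confining $J$.* Let $Z=g^{n+1}Q_2(D)W$ and $Y_2=[Z,X_2]$. By (7),
$$Y_2J=Z(X_2J)=2a\gamma^2A\,g^{n+1}Q_2\cdot WA.$$
On $\mathcal R_2$ this has the sign of $a\gamma Q_2$ and vanishes only where $A=0$. Apply the Łojasiewicz inequality at $a=1$, in the variables $(\gamma,A,D)$. By homogeneity, there is an integer $L$ with
$$\operatorname{sgn}(a\gamma Q_2)\,Y_2J\ge c|a|^{M_2}A^L\quad\text{on }\mathcal R_2.$$
The polynomial $Y_2A=Z(X_2A)-X_2(ZA)$ is $g^n$ times a homogeneous polynomial of degree at least two. Thus $|Y_2A|\le Ca^2g^n$. Fix $\epsilon_2>0$ so small that $\epsilon_2|Y_2A|\le\frac12|Y_1A|$ on $\mathcal R_1$.

*Confining $A$ near the edge $B=0$.* Fields in $\mathcal L$ are tangent to this edge, so restriction to it respects brackets. On the edge $E_D=-E_A$. With $S=A(1-A)$, the fields $X_2-X_0$, $X_2$ and $W$ restrict to $\bar aE_A$, $bAE_A$ and $\bar abSE_A$.

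By Lemma 7, some homogeneous $Z'\in\mathfrak g$ restricts to $(\bar a^2\varpi^2)^nQ_1W$, where $\varpi=\bar a^2b^2S^3$. Let $\Omega$ be the operator of Lemma 6 formed from $X_2-X_0$, $X_2$ and $W$, and put $Y_3=\Omega^{L'}Z'$ with $L'=\max(L,M_2)$. Each term of $\Omega$ contains $W\in AD\mathcal L$, so (3) gives $Y_3\in(AD)^{L'}\mathcal L$. The degree $M_3$ is even, and $M_3\ge M_2\ge M_1$.

On the edge, $Y_3=(4\varpi)^{L'}(\bar a^2\varpi^2)^nQ_1W$. By homogeneity and compactness, there is $B_*>0$ with
$$\operatorname{sgn}(\gamma Q_1)\,Y_3A\ge c|a|^{M_3}\quad\text{on }\mathcal R_1\cap\{B\le B_*\}.$$

*Combination.* Set $Y=Y_1+\epsilon_2Y_2+\epsilon_3Y_3$.

- On $\mathcal R_1\cap\{B\le B_*\}$, both $(Y_1+\epsilon_2Y_2)A$ and $Y_3A$ have the required sign.
- On $\mathcal R_1\cap\{B\ge B_*\}$, the first has the required sign and size at least $c|a|^{M_1}$, while $|Y_3A|\le C|a|^{M_1}$.
- On $\mathcal R_2$, (7) gives $|Y_3J|\le C|a|^{M_2}A^L$.

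So (8) holds with $M=\max(M_3,L)$ once $\epsilon_3>0$ is small enough. ∎

### C.3 From Lie polynomials to SGD

**Lemma 5.** Let $Y\in\mathfrak g$, let $\xi=\log^{-C_1}d$ with $C_1\ge1$, and let $\mathcal T=8\delta^{-2}\xi^{-1}\log s$. There are a constant $C$ and a schedule of the form stated in Theorem 2 for which, under the hypotheses of that theorem, the following holds with high probability. For every neuron there is a piecewise smooth curve $(w(\tau))_{\tau\le\mathcal T}$ on the sphere that runs from $w^0$ to $w^T$, passes within $o(1)$ of every iterate, and satisfies
$$\dot w=(\xi X_1+Y)(w)+\mathrm{err},\qquad\|\mathrm{err}\|\le\xi^2,\qquad|\theta^\top\mathrm{err}|\le\xi^2(|z|+s^{-1/2}).\tag{9}$$

*Proof.* Put $U=\xi X_1+Y$. Let $n\ge1$ bound the lengths of the brackets in $Y$, and choose $h\asymp\xi^{3n}$ so that $\mathcal T/h$ is an integer. For a starting point $w$, use the norm
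$$\|u\|_w=\|u\|+\frac{|\theta^\top u|}{|\theta^\top w|+s^{-1/2}}.$$
The $\theta$-coordinate of a field $X\in\mathcal L$ is $z$ times a polynomial. Hence
$$\|X(w')-X(\bar w)\|_w\le C\|w'-\bar w\|_w\qquad\text{whenever }\|\bar w\|_w=O(1).\tag{10}$$

*One period.* Write $U$ as a linear combination of iterated brackets. For a bracket of length $j$ with coefficient $c'$, take the corresponding commutator of flows at time $(|c'|h)^{1/j}$, inverted if $c'<0$ (Appendix E). Let $\Phi$ be the composition of these maps. It consists of $O(1)$ flows of the fields $\pm X_i$, each run for time $O(h^{1/n})$, and
$$\Phi=\mathrm{id}+hU+O(h^{1+1/n})\quad\text{in }C^1.$$
The constants are dimension-free, because all flows stay in the span of the three components of $w$. The $\theta$-coordinate of the remainder vanishes on $\{z=0\}$. So the remainder is also $O(h^{1+1/n})$ in $\|\cdot\|_w$.

One period of the schedule replaces each flow of $\pm X_i$ for time $\tau$ by $\lceil\tau/\eta\rceil$ steps with the transformation $\pm\psi_i$. We take $\eta=\varrho^2/s$ with $\varrho=\log^{-C_2}d$, and we repeat the period $\mathcal T/h$ times.

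*Tracking.* Consider a period that starts at $w$. It has $O(1/\eta)$ steps, and the exact trajectory $\bar w^t$ satisfies $\|\bar w^t\|_w=O(1)$. With high probability $\|G^t\|=\tilde O(\sqrt s)$ and $|\theta^\top G^t|=\tilde O(1)$, so that $\|G^t\|_w=\tilde O(\sqrt s)$. Summed over the period, the errors in $\|\cdot\|_w$ are as follows.

- The martingale $\sum\eta(G^t-\mathbb E[G^t\mid w^t])$ is $\tilde O(\sqrt{\eta s})=\tilde O(\varrho)$, by truncation and Pinelis's inequality.
- The supervision error changes $\mathbb E[e^\top G]$ by $\tilde O(\mathcal E)+O(d^{-2})$ for each unit vector $e$. To see this, use that $\psi_i$ is bounded and Lipschitz, and truncate $w^{t\top}x$ and $e^\top x$ at $\log d$. The contribution is $\tilde O(\log^{-C}d)$.
- Normalization multiplies each iterate by $1-\tilde O(\eta^2s)$. The contribution is $\tilde O(\varrho^2)\max_t\|w^t\|_w$.
- Even Hermite terms of degree above four contribute $O(\log^{-C}d)\max_t\|w^t\|_w$, by Lemma 1.
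- Discretization and rounding contribute $O(\eta)$.

The hidden logarithmic factors do not depend on $C_2$ or $C$. Apply (10) and Grönwall's inequality up to the first time that $\|w^t-\bar w^t\|_w>1$. For large $C_2$ and $C$, this gives $\|w^t-\bar w^t\|_w\le h^2$ throughout the period. A union bound covers all periods and all neurons. Moreover $T=O(\mathcal T/(h\eta))$. So $T\eta^2=o(1/s)$ for large $C_2$, and $T\le s\log^Cd$ after enlarging $C$.

*Interpolation.* The endpoints $w,w'$ of a period satisfy $\|w'-w-hU(w)\|_w=O(h^{1+1/n})$. Join them by a great-circle arc, traversed at constant speed in time $h$. Along the arc, the position, velocity and acceleration are $O(1)$ in $\|\cdot\|_w$, and $|z|+s^{-1/2}$ changes by a factor $1+O(h)$. By (10), $\|\mathrm{err}\|_w=O(h^{1/n})=O(\xi^3)$, which gives (9). Every iterate is within $O(h^{1/n})$ of the start of its period. ∎

### C.4 Elicitation

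Take $Y$ from Lemma 4 and $\xi=\log^{-5M}d$, and apply Lemma 5. Enlarge $C$ so that $\log^{-C}d\le\xi^2$.

Let $a\ge\delta$. Since $D\le1-A$ and $|\gamma|\le1-\delta$,
$$X_1A=aA\big(1-A+\gamma D(1-2A)\big)\ge\delta^2A(1-A),\qquad X_1D=-aAD\big(1+\gamma(2D-1)\big)\le0.$$
Since $Y\in D\mathcal L$, we also have $|YA|\le CDA(1-A)$ and $|YD|\le CD^2$.

By (9), $\dot D\le CD^2+2\xi^2\sqrt D$. As long as $D\le\xi^{3/2}$, the total increase of $D$ is $O(\xi^{7/4}\log s)=o(\xi^{3/2})$. Because $D^0\le\xi^2$, we have $D\le\xi^{3/2}$ throughout.

Whenever $\frac1{4s}\le A\le1-24\xi/\delta^2$, it follows that
$$\dot A\ge(\delta^2\xi-C\xi^{3/2})A(1-A)-6\xi^2A\ge\tfrac12\delta^2\xi A(1-A).$$
So $\log(A/(1-A))$ grows at rate at least $\delta^2\xi/2$, starting from at least $-\log s$. Hence $A$ reaches $1-24\xi/\delta^2$ before time $\mathcal T$ and does not fall below it again. The sign of $z$ never changes. This proves part 1.

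The same argument applies with $Y=0$, in which case the schedule uses only $\psi_1$. By (9), every neuron then moves by $O((|a|\xi+\xi^2)\mathcal T)=O(|a|\log s)+o(1)$. This is the converse claimed after Theorem 1.

### C.5 Preservation

Let $D^0\ge\delta$. We have $|X_1A|\le C|a|$ and $|X_1J|\le C|a|A$. Also, the gradient of $J$ is bounded on $\mathcal R_2$, and
$$\sup_{x\ge0}\,(C\xi x-cx^M)=O(\xi^{1+1/M}).$$
Combine these facts with (8) and (9). During any time interval spent in $\mathcal R_1$, the quantity $A$ moves against the sign in (8) by at most
$$O(\xi^{1+1/M}\mathcal T)=O(\xi^{1/M}\log s)=o(1).\tag{11}$$
The same holds for $J$ in $\mathcal R_2$. The bound is uniform in $a$, including very small $a$.

Follow the curve until $|D-D^0|=4\ell$ for the first time, or until time $\mathcal T$. On this stretch $D\ge\delta/2$.

*The coordinate $A$.* Suppose that $|A-A^0|$ reaches $3\ell_1$. Then $A$ crosses the middle third of this range, which lies in $[\ell_1,1-\ell_1]$ and contains a band of each sign. Crossing the band whose sign opposes the motion contradicts (11). So $|A-A^0|<3\ell_1$.

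*The coordinate $D$.* Suppose that $D$ reaches $D^0+4\ell$. Then it crosses $[D^0,D^0+\ell]$, and during this crossing $B\ge3\ell-6\ell_1\ge\ell$, because $B\ge0$ at the final time. If instead $D$ reaches $D^0-4\ell$, then it crosses $[D^0-4\ell,D^0-3\ell]$, and $B\ge\ell$ there because $B^0\ge0$.

In either case the curve crosses, inside $\mathcal R_2$, a band whose sign opposes the motion of $D$. On the convex set $\{B\ge\ell,\ D\ge\delta/2\}$ we have $\partial_DJ\ge1$ and $|\partial_AJ|\le2/\ell$. So the crossing moves $J$ in the same direction as $D$ by at least $\ell/6-12\ell_1/\ell\ge\ell/12$. This contradicts (11).

*The weight vector.* We have shown that $A$, $B$ and $D$ each stay within $5\ell$ of their initial values up to time $\mathcal T$. Consider one of the three components of $w$. If its initial squared norm is below $10\ell$, it moves by at most $\sqrt{10\ell}+\sqrt{15\ell}$. Otherwise its norm changes by at most $\sqrt{5\ell}$ and stays above $\sqrt{5\ell}$. Since fields in $\mathcal L$ only rescale it, its direction then changes by $O(\xi^2\mathcal T)=o(1)$. Altogether,
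$$\|w^t-w^0\|\le14\sqrt\ell+o(1)\le\varepsilon.\qquad∎$$

## D Full proof of Theorem 3: SFT

### D.1 Equal gains

*The angle chain.* Write $w=\cos\beta\,\theta+\sin\beta\,e$, with $\beta\in[0,\pi]$ and a unit vector $e\perp\theta$. Write $x=g_0\theta+g_1e+Ro$, with $R\ge0$ and a unit vector $o\perp\theta,e$. The scalars $(g_0,g_1,R,\zeta)$ are independent of the past and have the same law for every neuron. Given these scalars and the past, $o$ is uniform. Define
$$\lambda=\eta yf'(g_0\cos\beta+g_1\sin\beta),\qquad\phi=\arctan\big(\lambda(g_1\cos\beta-g_0\sin\beta)\big),\qquad r=\lambda R\cos\phi,$$
and put $\tilde\beta=\beta+\phi$. Then (1) reads
$$w^+=\frac{\cos\tilde\beta\,\theta+\sin\tilde\beta\,e+r\,o}{\sqrt{1+r^2}}.\tag{12}$$

The theorem concerns only the marginal laws of the two neurons, so we may drive both with the same scalars. We use index 1 for $w_k$ and index 2 for $w_\kappa$. Initially $\beta_1\le\beta_2$.

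Let $\iota=1/\log d$. With high probability, $|g_0|,|g_1|\le\log d$ and $\frac12\sqrt d\le R\le2\sqrt d$ at every step. By the step-size condition, the functions $r(\beta)$ and $\phi(\beta)$ then satisfy
$$|r|,\ |r'|,\ |\phi'|\le\iota^2,\qquad|\phi|\le\iota^2|r|.\tag{13}$$
Call a step *erasing* if $|\sin\tilde\beta_1|\le\iota|r_1|$.

*Other steps preserve order.* Let $\beta_1\le\beta_2$, and suppose that the step is not erasing. By (13),
$$\Delta:=\tilde\beta_2-\tilde\beta_1\ge0,\qquad|r_2-r_1|\le2\iota^2\Delta,\qquad\iota|r_1|\le\tilde\beta_1\le\pi-\iota|r_1|,\qquad\tilde\beta_2\le\pi+\iota^2|r_2|.$$
A convex combination of the last two upper bounds gives $\pi-\tilde\beta_1\ge\frac14\iota|r_1|+\frac34(\Delta-\iota^2|r_2|)$. Hence the midpoint $\tilde\beta_1+\Delta/2$ lies in $[0,\pi]$, at distance at least $(\iota|r_1|+\Delta)/8$ from both ends. Therefore
$$\cos\tilde\beta_1-\cos\tilde\beta_2=2\sin\tfrac\Delta2\,\sin\big(\tilde\beta_1+\tfrac\Delta2\big)\ge c\Delta(\iota|r_1|+\Delta).$$
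The two factors $(1+r_i^2)^{-1/2}$ lie in $[\frac12,1]$ and differ by at most $\frac12|r_1^2-r_2^2|\le2\iota^2\Delta(|r_1|+\Delta)$. This is of smaller order than the last display. By (12), $\beta_1^+\le\beta_2^+$.

If no step is erasing and $\theta^\top w_\kappa^T\ge1-\varepsilon$, then $\sin\beta_1^T\le\sqrt{2\varepsilon}$. In that case $\theta_k^\top w_k^T\le\rho+\sqrt{2\varepsilon}$.

*Erasure is permanent.* Condition on all the scalars. They determine the angles and which steps are erasing. By (12), the direction of $w_k$ evolves as
$$e^{t+1}=c_te^t+\sqrt{1-c_t^2}\,o^t,$$
where $c_t$ is determined by the scalars and $o^t$ is uniform among unit vectors orthogonal to $\theta$ and $e^t$. If $w^{t+1}=\pm\theta$, we set $c_t=0$. For $m_t=\mathbb E(e^{0\top}e^t)^2$ we obtain
$$m_{t+1}\le c_t^2m_t+\frac{1-c_t^2}{d-2},\qquad\text{and so}\qquad m_T\le\frac1{d-2}+\prod_tc_t^2.$$
An erasing step has $|c_t|\le\iota$. If one occurs, then $m_T=o(1)$. Thus $\theta_k^\top w_k^T\le\rho+|e^{0\top}e^T|\le\rho+\sqrt{2\varepsilon}$ with conditional probability $1-o(1)$. This proves (i). ∎

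### D.2 Unequal gains

Take $V=\mathbb R^d$ and $s=d$. Then $D=0$, $X_1=aE_A$ and $X_2=bAE_A$. Choose $\psi_1,\psi_2$ by Lemma 2, with the label noise included. By Lemma 1, Hermite terms of degree above four do not affect the mean update. So Lemma 5 holds with no condition on them.

Let $S=A(1-A)$ and $\varpi=a^2b^2S^3$. By Lemma 7, both $a^2\varpi^2$ and $\varpi^2$ are multipliers. Hence, with $n=\deg Q_1$,
$$Y=(a^2-1)^2\,\varpi^4\,(a^2\varpi^2)^n\,Q_1(A)\,abS\,E_A$$
is a Lie polynomial in $X_1$ and $X_2$.

For $a=1$ this field vanishes, and Appendix C.4 gives elicitation. For $\big||a|-1\big|\ge\delta$, it satisfies the first inequality of (8), for some $M$, on every band inside $[\ell_1,1-\ell_1]$. The arguments for $A$ and for the weight vector in Appendix C.5 then give preservation. ∎

## E Technical lemmas

Let $\partial$ be a derivation of a commutative real algebra, and write $h'=\partial h$. Then $[h_1\partial,h_2\partial]=(h_1h_2'-h_1'h_2)\partial$. Let $\mathrm{Wr}_\partial(h_1,h_2,h_3)$ be the determinant with rows $(h_i)$, $(h_i')$ and $(h_i'')$. If $\mathfrak t$ is a Lie algebra of fields of the form $h\partial$, call $m$ a *multiplier* of $\mathfrak t$ when $m\mathfrak t\subset\mathfrak t$.

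**Lemma 6 (Wronskian identity; cf. Razmyslov, 1985).** Let $W_i=h_i\partial$ for $i=1,2,3$, and put $\Omega=\sum_{\rm cyc}\mathrm{ad}_{W_1}\mathrm{ad}_{[W_2,W_3]}$. Then
$$\Omega(h\partial)=-2\,\mathrm{Wr}_\partial(h_1,h_2,h_3)\,h\partial.$$
The multipliers of $\mathfrak t$ form an algebra. It contains the Wronskian of any three elements of $\mathfrak t$, and it is closed under $m\mapsto Zm$ for $Z\in\mathfrak t$.

*Proof.* Let $n_1=h_2h_3'-h_2'h_3$, and define $n_2,n_3$ cyclically. The coefficient of $\Omega(h\partial)$ is
$$\sum_i\big(h_in_ih''-h_i'n_ih'+(h_i'n_i'-h_in_i'')h\big).$$
Expanding determinants gives $\sum h_in_i=\sum h_i'n_i=0$ and $\sum h_i''n_i=\mathrm{Wr}$. Differentiating the first two identities gives $\sum h_i'n_i'=-\mathrm{Wr}$ and $\sum h_in_i''=\mathrm{Wr}$. This proves the formula. Closure under sums and products is immediate. The last claim follows from $(Zm)Z'=[Z,mZ']-m[Z,Z']$. ∎

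**Lemma 7 (One-dimensional multipliers).** Let $S=A(1-A)$, $E=S\,\partial_A$ and $\varpi=\bar a^2b^2S^3$, where $\bar a,b$ are indeterminates. The Lie algebra generated by $\bar aE$ and $bAE$ contains $\bar abSE$. The operator $\Omega$ formed from these three fields is multiplication by $4\varpi$. For every polynomial $Q$ of degree at most $n$, the function $(\bar a^2\varpi^2)^nQ(S)$ is a multiplier.

*Proof.* We have $[\bar aE,bAE]=\bar abSE$ and $ES=(1-2A)S$. The Wronskian of the three fields is $\bar a^2b^2\big(S\,E^2S-(ES)^2\big)=-2\varpi$. By Lemma 6 and the identity $(1-2A)^2=1-4S$, the functions
$$(\bar aE\varpi)^2=\bar a^2\varpi^2(9-36S)\qquad\text{and}\qquad\varpi\,(\bar aE)^2\varpi=\bar a^2\varpi^2(9-42S)$$
are multipliers. Hence so are $\bar a^2\varpi^2$ and $\bar a^2\varpi^2S$, and their products give the claim. ∎

We also use three published results.

- **Commutators of flows** (Mauhart and Michor, 1992). Let $Z$ be an iterated bracket of $j$ smooth vector fields. The corresponding iterated group commutator of their time-$\tau$ flows has the Taylor expansion $\mathrm{id}+\tau^jZ+O(\tau^{j+1})$. By smoothness, on a compact manifold the remainder bound holds in $C^1$, uniformly over compact sets of parameters.
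- **Łojasiewicz inequality** (Bochnak et al., 1998, Section 2.6). Let $F_1,F_2$ be polynomials on a compact semialgebraic set, and suppose that $F_2$ vanishes wherever $F_1$ does. Then $|F_1|\ge c|F_2|^L$ on that set for some $c>0$ and some integer $L$.
- **Martingale concentration** (Pinelis, 1994). Let $(Z_t)_{t\le m}$ be a martingale in a Hilbert space, with $Z_0=0$ and increments of norm at most $\Gamma$. Then $\mathbb P(\max_t\|Z_t\|\ge u)\le2\exp\big(-u^2/(2m\Gamma^2)\big)$.
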